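\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\diam}{diam}

\title{An elementary proof of the Bariletto--Walker theorem on weak convergence without total variation convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider probability measures on $\RR^d$ with Lebesgue densities that converge weakly to a measure with a density. Suppose that their total variation distances to the limit are bounded away from zero and attained on closed sets. Bariletto and Walker proved that, along some vanishing sequence of levels, the level sets of the distance functions to these closed sets have diverging $(d-1)$-dimensional Hausdorff measure. Their proof rests on Rademacher's theorem and the coarea formula. We give a short proof from the definition of Hausdorff measure that involves no differentiation. Its geometric part consists of changing one coordinate of a point, covering by boxes, and summing a geometric series. The argument keeps the original hypotheses, gives the same rate of divergence up to a constant factor, and also yields divergence within a fixed compact set.
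\end{abstract}

\section{Introduction}\label{sec:introduction}

Weak and total variation convergence are two of the basic ways in which probability measures can approach a limit \citep{billingsley1999}. The gap between them matters in Bayesian asymptotics, where the theorem of \citet{schwartz1965} gives posterior concentration in weak neighborhoods under a prior support condition, whereas density estimation calls for total variation neighborhoods. On the real line, the gap is a matter of oscillation. The standard example is given by the densities $1+\cos(2\pi jx)$ on $[0,1]$, whose distributions tend to the uniform law weakly but not in total variation.

\citet{bw2026} found a counterpart of this phenomenon in every dimension. Let $F_j$ and $G$ have Lebesgue densities $f_j$ and $g$ on $\RR^d$, and suppose that their total variation distance is attained on a closed set $A_j$, to be thought of as the region where $f_j$ exceeds $g$. The points at distance exactly $t>0$ from $A_j$ form a \emph{passing set}. Their main theorem says that, if $F_j\to G$ weakly while the total variation distance stays bounded away from zero, then the $(d-1)$-dimensional Hausdorff measure of the passing sets diverges along suitable levels $t_j\to0$.

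Their proof has two parts. The first is a brief probabilistic observation, which we retain: a thin shell around $A_j$ must have volume bounded away from zero. The second turns the volume of the shell into the area of a level set, and this is where the technical weight lies. The distance function is differentiated almost everywhere by Rademacher's theorem, its gradient is shown to have unit length outside $A_j$, and the coarea formula for Lipschitz functions is applied.

In this article we replace the whole second part by an elementary argument. Put $q=1-1/(2d)$. A point at distance less than $s$ from a set can be brought to distance less than $qs$ by changing just one of its coordinates. The layer between the levels $qs$ and $s$ is therefore covered by sliding the level set at $qs$ along the $d$ coordinate axes. The volume swept out is bounded directly from the definition of Hausdorff measure, and the bounds for successive layers add up as a geometric series. Only Pythagoras' theorem, the intermediate value theorem and the volume of a box are needed. We obtain in this way the main theorem of \citet{bw2026} under its original hypotheses (Theorem~\ref{thm:main}), together with its localization to a compact set (Theorem~\ref{thm:local}).

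Section~\ref{sec:notation} sets out the notation. Section~\ref{sec:from1d} discusses earlier work, including the sources of our ingredients, and defines passing sets. The proofs are in Section~\ref{sec:main}. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} closes the article.

\section{Preliminaries}\label{sec:notation}

\subsection{Basic notation}

Fix $d\geq1$. Lebesgue measure on $\RR^d$ is $\lambda_d$, the Euclidean norm is $|\cdot|$, the standard basis is $e_1,\dots,e_d$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For sets $E,I\subseteq\RR^d$ we put $E+I:=\{x+v:x\in E,\ v\in I\}$. For $A\subseteq\RR^d$ and $\delta>0$, let
\[
d_A(x):=\inf_{a\in A}|x-a|,\qquad A^\delta:=\{x\in\RR^d:d_A(x)<\delta\}.
\]
If $A$ is non-empty, $d_A$ is continuous by the triangle inequality. If $A$ is also closed, $d_A$ vanishes exactly on $A$.

\subsection{Probability metrics}

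For probability measures $F$ and $G$ on $\RR^d$, the \emph{total variation distance} $d_{TV}(F,G)$ is the supremum of $|F(A)-G(A)|$ over Borel sets $A$. The \emph{L\'evy--Prokhorov distance} $d_w(F,G)$, which metrizes weak convergence, is the infimum of those $\delta>0$ for which
\begin{equation}\label{eq:prokhorov}
F(A)\leq G(A^\delta)+\delta\quad\text{and}\quad G(A)\leq F(A^\delta)+\delta\qquad\text{for all Borel }A.
\end{equation}
The right-hand sides increase with $\delta$, so \eqref{eq:prokhorov} holds for every $\delta>d_w(F,G)$.

If $G$ has a density $g$, then for each $\varepsilon>0$ there is $\eta=\eta(g,\varepsilon)>0$ such that every Borel set $E$ satisfies
\begin{equation}\label{eq:ac}
G(E)\geq\varepsilon/2\quad\Longrightarrow\quad\lambda_d(E)>\eta.
\end{equation}
This is the absolute continuity of the integral: choose $M>0$ with $G(\{g>M\})<\varepsilon/4$ and take $\eta=\varepsilon/(4M)$.

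\subsection{Hausdorff measure}

We use the same normalization as \citet{bw2026}, namely
\begin{equation}\label{eq:hausdorff}
\HH^{d-1}(E):=\lim_{\rho\downarrow0}\ \inf\Bigl\{\sum_n(\diam U_n)^{d-1}:E\subseteq\bigcup_nU_n,\ \diam U_n<\rho\Bigr\}.
\end{equation}
The covers consist of at most countably many non-empty sets, and $0^0:=1$, so that $\HH^0$ counts points. The proofs of Theorems~\ref{thm:main} and~\ref{thm:local} use nothing about $\HH^{d-1}$ beyond \eqref{eq:hausdorff}.

\section{From oscillations to passing sets}\label{sec:from1d}

\subsection{Earlier work}

On the real line, weak convergence can be upgraded to convergence of densities under unimodality \citep{hettmansperger1974} or a bound on the number of modes \citep{walker2023}. In the opposite direction, \citet{bfw2025} showed that, if the sets $\{f_j>g\}\subseteq\RR$ are open, weak convergence with total variation distance bounded away from zero forces the number of their component intervals to diverge. \citet{bw2026} passed to $\RR^d$ by replacing this count with a Hausdorff measure. Both the original and the revised version of their paper argue through the coarea identity
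\begin{equation}\label{eq:coarea}
\lambda_d(A^\delta\setminus A)=c_{d-1}\int_0^\delta\HH^{d-1}(\{d_A=t\})\,dt
\end{equation}
for non-empty closed $A$, where $c_{d-1}$ is the volume of a ball of unit diameter in $\RR^{d-1}$; see \citet[Chapter~3]{evans2015}. We do not use this identity.

The relation between the volume of $A^\delta$ and the area of its boundary has a literature of its own, including \citet{kneser1951}, \citet{stacho1976} and \citet{rataj2010}. Closest in spirit to our layer-by-layer estimate is Section~5 of \citet{kaenmaki2013}, which compares the area of such a boundary with the number of Whitney balls of comparable scale. Our two geometric ingredients are also known separately. Bounding a swept volume by covering with thin cylinders is a standard device, and \citet[Lemmas~7 and~9]{schymura2010} uses it, with the sharp constant, to compare a bounded set with a translate. Gaining a factor $1-1/d$ in squared distance by correcting the largest coordinate is the Gauss--Southwell step of greedy coordinate descent; see \citet{nutini2015}. Our contribution is to combine these two observations into a proof of the theorem of Bariletto and Walker. Both are proved below in the form needed.

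\subsection{Passing sets}

The following notions are those of \citet[Definitions~1 and~2]{bw2026}.

\begin{definition}\label{def:passing}
Let $F$ and $G$ be probability measures on $\RR^d$ with densities $f$ and $g$. The pair $(F,G)$ is \emph{TV-regular} if $F(A)-G(A)=d_{TV}(F,G)$ for some closed set $A$. In that case, fix any such set and call it $A(f,g)$. The \emph{passing set} at level $t>0$ is
\[
P_t(f,g):=\{x\in\RR^d:d_{A(f,g)}(x)=t\}.
\]
\end{definition}

\section{Main results}\label{sec:main}

We state Theorem~1 of \citet{bw2026} together with its rate of divergence.

\begin{theorem}\label{thm:main}
Let $G,F_1,F_2,\dots$ be probability measures on $\RR^d$ with densities $g,f_1,f_2,\dots$, such that every pair $(F_j,G)$ is TV-regular. Let $\varepsilon>0$, and assume that
\begin{enumerate}
\item[(i)] $d_{TV}(F_j,G)\geq\varepsilon$ for every $j$;
\item[(ii)] $d_w(F_j,G)\to0$.
\end{enumerate}
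Given any numbers $\delta_j>d_w(F_j,G)$ tending to zero, one can choose $t_j\in(0,\delta_j)$ so that
\[
\lim_{j\to\infty}\HH^{d-1}\bigl(P_{t_j}(f_j,g)\bigr)=\infty.
\]
More precisely, with $\eta=\eta(g,\varepsilon)$ as in \eqref{eq:ac}, the choice can be made so that
\begin{equation}\label{eq:rate}
\HH^{d-1}\bigl(P_{t_j}(f_j,g)\bigr)>\frac{\eta}{4d^2\delta_j}\qquad\text{whenever }\delta_j\leq\varepsilon/2.
\end{equation}
\end{theorem}

All of the geometry is in the next lemma.

\begin{lemma}\label{lem:shell}
Let $A\subseteq\RR^d$ be non-empty and closed. Write $L_t:=\{x\in\RR^d:d_A(x)=t\}$ and $q:=1-1/(2d)$. Then, for every $\delta>0$,
\[
\lambda_d(A^\delta\setminus A)\leq4d^2\delta\,\sup_{k\geq1}\HH^{d-1}(L_{q^k\delta}).
\]
\end{lemma}

\begin{proof}
Fix $s>0$, and let $I_i:=\{ue_i:|u|\leq s\}$ for $i=1,\dots,d$.

\emph{Changing one coordinate.} Let $x\in A^s\setminus A^{qs}$. Choose $a\in A$ with $|x-a|<s$, and then an index $i$ maximizing $|x_i-a_i|$. Let $y$ be the point obtained from $x$ by replacing $x_i$ with $a_i$. Since $1-1/d\leq q^2$,
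\[
|y-a|^2=|x-a|^2-|x_i-a_i|^2\leq(1-1/d)\,|x-a|^2<(qs)^2.
\]
Thus $d_A(y)<qs\leq d_A(x)$. By the intermediate value theorem, the segment from $x$ to $y$ contains a point $z\in L_{qs}$. This segment is parallel to $e_i$ and shorter than $s$, so $x-z\in I_i$. Hence
\begin{equation}\label{eq:cover}
A^s\setminus A^{qs}\subseteq\bigcup_{i=1}^d\,(L_{qs}+I_i).
\end{equation}

\emph{Covering by boxes.} Let $E$ be a closed set, so that $E+I_i$ is closed too. Cover $E$ by countably many sets $U_n$ of diameters $r_n<\rho$. Each $U_n$ lies in an axis-parallel cube of side $r_n$, so $U_n+I_i$ lies in a box of volume $(2s+r_n)r_n^{d-1}$. Therefore $\lambda_d(E+I_i)\leq(2s+\rho)\sum_nr_n^{d-1}$. Taking the infimum over covers and letting $\rho\downarrow0$ gives
\begin{equation}\label{eq:sweep}
\lambda_d(E+I_i)\leq2s\,\HH^{d-1}(E).
\end{equation}

\emph{Adding the layers.} By \eqref{eq:cover} and \eqref{eq:sweep},
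\begin{equation}\label{eq:layer}
\lambda_d(A^s\setminus A^{qs})\leq2ds\,\HH^{d-1}(L_{qs}).
\end{equation}
As $A$ is closed, $A^\delta\setminus A=\{0<d_A<\delta\}$ is the union of these layers over $s=\delta,q\delta,q^2\delta,\dots$. These values of $s$ sum to $\delta/(1-q)=2d\delta$, and the lemma follows.
\end{proof}

It remains to bound the volume of the shell from below, which we do as \citet{bw2026} did.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The closed set $A_j:=A(f_j,g)$ is non-empty by (i). Put $S_j:=A_j^{\delta_j}\setminus A_j$. By \eqref{eq:prokhorov} and (i),
\begin{equation}\label{eq:mass}
G(S_j)=G(A_j^{\delta_j})-G(A_j)\geq F_j(A_j)-\delta_j-G(A_j)\geq\varepsilon-\delta_j.
\end{equation}
If $\delta_j\leq\varepsilon/2$, then $\lambda_d(S_j)>\eta$ by \eqref{eq:ac}, so Lemma~\ref{lem:shell} provides $k\geq1$ for which $t_j:=q^k\delta_j$ satisfies \eqref{eq:rate}. For the finitely many other indices, take $t_j:=q\delta_j$. Since $\delta_j\to0$, the lower bound in \eqref{eq:rate} tends to infinity.
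\end{proof}

We add two comments on how this compares with the original argument. First, the identity \eqref{eq:coarea} gives the better constant $c_{d-1}$ in place of $4d^2$, at an unspecified level in $(0,\delta_j)$. Our proof finds the level in the prescribed sequence $q\delta_j,q^2\delta_j,\dots$.

Second, the revised version of \citet{bw2026} points out that their proof also bounds the integral of the passing-set measures over all levels in $(0,\delta_j)$. This too follows from \eqref{eq:layer}. Taking $s=t/q$ there and using Tonelli's theorem,
\[
\int_0^\delta\HH^{d-1}(L_t)\,dt\geq\frac{q}{2d}\int_{A^\delta\setminus A}\int_{qd_A(x)}^{d_A(x)}\frac{dt}{t}\,dx=\frac{q\log(1/q)}{2d}\,\lambda_d(A^\delta\setminus A).
\]
The left-hand side may be read as a lower integral, so no question of measurability arises.

\subsection{Localization to a compact set}

The proof of Lemma~\ref{lem:shell} moves each point by less than $\delta$. For this reason it also gives Theorem~2 of \citet{bw2026}.

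\begin{theorem}\label{thm:local}
Under the hypotheses of Theorem~\ref{thm:main}, there is a compact set $K$, depending only on $g$ and $\varepsilon$, with the following property. Given any numbers $\delta_j>d_w(F_j,G)$ tending to zero, one can choose $t_j\in(0,\delta_j)$ so that
\[
\HH^{d-1}\bigl(P_{t_j}(f_j,g)\cap K\bigr)>\frac{\eta}{4d^2\delta_j}\qquad\text{whenever }\delta_j\leq\varepsilon/4.
\]
In particular, the left-hand side tends to infinity.
\end{theorem}

\begin{proof}
Choose a ball $B=B(0,R)$ with $G(B)\geq1-\varepsilon/4$, and put $K:=B(0,R+1)$. In the first step of the proof of Lemma~\ref{lem:shell}, if $x\in B$ and $s\leq1$, then $z\in K$. Thus $(A^s\setminus A^{qs})\cap B$ is covered by the $d$ sets $(L_{qs}\cap K)+I_i$. Applying \eqref{eq:sweep} to $E=L_{qs}\cap K$ and adding the layers, we get
\begin{equation}\label{eq:local}
\lambda_d\bigl((A^\delta\setminus A)\cap B\bigr)\leq4d^2\delta\,\sup_{k\geq1}\HH^{d-1}(L_{q^k\delta}\cap K)\qquad\text{for }0<\delta\leq1.
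\end{equation}
If $\delta_j\leq\varepsilon/4$, then $\delta_j\leq1$, and \eqref{eq:mass} gives $G(S_j\cap B)\geq\varepsilon/2$. So $\lambda_d(S_j\cap B)>\eta$ by \eqref{eq:ac}, and \eqref{eq:local} with $A=A_j$ and $\delta=\delta_j$ provides the required level $t_j=q^k\delta_j$. For the remaining indices, take $t_j:=q\delta_j$.
\end{proof}

\section{An illustrative example}\label{sec:example}

The following planar example shows that the order $1/\delta_j$ in \eqref{eq:rate} cannot be improved in general, and that the choice of level matters. Let $g$ be the uniform density on $[0,1]^2$. For $j\geq2$, divide the square into $j^2$ cells of side $1/j$. Let $A_j$ be the union of the closed discs of radius $j^{-3}$ about their centers, and let $f_j$ be the uniform density on $A_j$.

Since $A_j=\{f_j>g\}$ is closed, we may take $A(f_j,g)=A_j$, and $d_{TV}(F_j,G)=1-\pi j^{-4}>4/5$. The measures $F_j$ and $G$ give mass $j^{-2}$ to every cell, and the cells have diameter $\sqrt2/j$. Hence $d_w(F_j,G)\leq\sqrt2/j$, and Theorem~\ref{thm:main} applies with $\delta_j=2/j$.

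The set $P_t(f_j,g)$ lies in a union of $j^2$ circles of radius $t+j^{-3}$. As $\HH^1$ is arc length on circles,
\[
\HH^1\bigl(P_t(f_j,g)\bigr)\leq2\pi j^2t+2\pi/j.
\]
For every $t\in(0,\delta_j)$ this is at most $10\pi/\delta_j$, which matches \eqref{eq:rate} up to a constant. Along levels $t_j=o(j^{-2})$, on the other hand, the length tends to zero, as does the length $2\pi/j$ of the boundary of $A_j$. Thus the passing sets in the theorem cannot be replaced by the boundaries of the sets $A_j$.

\section{Conclusion}\label{sec:conclusion}

The theorem of Bariletto and Walker on passing sets of TV-regular pairs, its rate $1/\delta_j$, and its localization all follow from the layer estimate \eqref{eq:layer} and the covering behind it. That estimate holds at every level and comes straight from the definition of Hausdorff measure. Dispensing with Rademacher's theorem and the coarea formula costs only a dimensional factor in the lower bound.

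\end{document}
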